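# Maximum Likelihood for Attractive Models Has a Polynomial-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attractive (log-supermodular) models, such as the ferromagnetic Ising model with arbitrary local fields, describe variables that tend to agree. Their most likely configuration is easy to find, but approximating their normalizing constant is #BIS-hard, and so they are commonly fitted by optimizing a surrogate for the likelihood. We show that for every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds a model whose negative log-likelihood is within a factor $1+\varepsilon$ of the optimum. No assumption is made on the graph, the interaction strengths or the source of the data. The algorithm maximizes over polynomially many perturbed copies of the model, tied together along a random tree. We prove that this relaxation equals the log-partition function up to a factor $1+\varepsilon$ in the temperature. It also yields an efficient random-order predictor whose loss is within a factor $1+\varepsilon$ of the Bayes predictor's, under any attractive prior.

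## 1 Introduction

Many data sets consist of discrete variables that tend to agree. Neighboring pixels usually belong to the same object, and linked members of a network often share a label. Attractive graphical models express this tendency. They are popular because their most likely configuration can be found by a minimum cut or, more generally, by submodular minimization.

Fitting such a model is harder than optimizing it, because the likelihood involves a sum over all configurations. For the ferromagnetic Ising model this sum can be approximated when all local fields have the same sign [15]. Fields learned from data have both signs. The sum is then as hard to approximate as the number of independent sets in a bipartite graph, #BIS [10], whose complexity is a long-standing open question [6]. The same obstacle arises when the model serves as a prior for predicting labels one at a time [13].

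We ask whether one can nevertheless come close to maximum likelihood in polynomial time, on arbitrary data. We want a *multiplicative* guarantee. Strongly dependent data on $n$ variables can have entropy far below $n$, and then an additive error of $\varepsilon n$ says nothing.

The main observation is that forcing several copies of an attractive model to agree on some coordinates gives another attractive model. We arrange the copies in a tree of constant degree and logarithmic depth, and reward them with random noise. A maximizer can exploit the noise only by making choices, and we show that its total gain is at most $1+\varepsilon$ times the entropy of those choices.

### 1.1 Our contributions

We define a convex relaxation of the log-partition function (Section 3) and prove three results about it (Section 4).

- It lies between the free energies at temperatures $1$ and $1+\varepsilon$ (Theorem 1). Thus its error scales with the entropy rather than the dimension.
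- Minimizing it gives a $(1+\varepsilon)$-approximation to maximum likelihood (Theorem 3). We know of no earlier polynomial-time algorithm with any constant ratio, even for ferromagnetic Ising models with local fields.
- It gives a sequential predictor whose log loss is within a factor $1+\varepsilon$ of the Bayes predictor's, when the order is random or chosen by the learner (Theorem 4).

We also derive consequences for counting and for learning the downsets of a partial order.

### 1.2 Related work

Regarding estimation, Ising models can be learned efficiently when the data come from a model with bounded interactions [3, 16]. Lauritzen, Uhler and Zwiernik [17] study maximum likelihood for attractive Ising models on arbitrary data. Their iterative scaling algorithm works with the full joint distribution. Shpakova and Bach [26] fit log-supermodular models by replacing the log-partition function with a perturb-and-MAP bound. We follow their plan with a tighter bound. The reduction from fitting to counting, and bounds on the size of near-optimal parameters, are developed in [27, 28].

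Regarding partition functions, the closest work is that of Hazan and Jaakkola [11]. They express the log-partition function by alternating expectations and maximizations over Gumbel noise, and derive the perturb-and-MAP upper bound. Hazan, Maji and Jaakkola [12] use replicated variables for lower bounds, and prove the self-reducibility inequality that we adapt in Lemma 7. Barvinok and Samorodnitsky [2] estimate the log-cardinality of a family of $r$-sets by random weights, with a ratio that tends to one when the log-cardinality is much larger than $r$. The Bethe approximation [23] and the bounds of [5] are one-sided, and the guarantees of [14] depend on the norm of the interactions. Random parity constraints give accurate estimates [7] but destroy supermodularity.

Regarding technique, our tree is a scenario tree in the sense of multistage stochastic programming [25]. Revealing random coordinates to weaken correlations is the pinning idea of [20, 21]. Revealing them in batches, including batches of geometrically varying size, appears in parallel sampling [1, 4]. Bounding a selection bias by mutual information is due to Russo and Zou [22]. Our difficulty is that the maximizer sees which coordinates will be revealed, so the usual pinning lemma does not apply. Lemma 8 holds under arbitrary dependence of this kind.

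## 2 Problem formulation

There are $n$ variables with labels in $[k]$, where $k\ge2$. The domain $\mathcal X\subseteq[k]^n$ is nonempty. It is specified by bounds on single coordinates and by implications of the form "$x_i\ge s\Rightarrow x_{i'}\ge s'$". A function $F:\mathcal X\to\mathbb R$, extended by $-\infty$ outside $\mathcal X$, defines
$$A(F)=\ln\sum_{x}e^{F(x)},\qquad \pi_F(x)=e^{F(x)-A(F)}.$$
We call $F$ *attractive* if $F(x\vee y)+F(x\wedge y)\ge F(x)+F(y)$ on $\mathcal X$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Functions are accessed through their values only.

A model family is given by attractive features $\phi_1,\dots,\phi_d:\mathcal X\to\{-1,0,1\}$. For $\theta\in[0,\infty)^d$, put $F_\theta=\sum_l\theta_l\phi_l$. With labels written as $0$ and $1$, the features $x_ix_{i'}$ and $\pm x_i$ give all ferromagnetic Ising models with local fields. Products of indicators $\mathbf 1\{x_i\ge s\}$ give ordinal and higher-order models.

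**Goal.** Given arbitrary data $y^1,\dots,y^T\in\mathcal X$ with feature mean $\hat\mu$, we want to minimize, up to a factor $1+\varepsilon$, the negative log-likelihood
$$\mathcal L(\theta)=\frac1T\sum_{t=1}^T\ln\frac1{\pi_{F_\theta}(y^t)}=A(F_\theta)-\langle\theta,\hat\mu\rangle .$$

## 3 Proposed estimator

Fix an integer $B\ge4$ and a number $\rho\in(0,1]$. Set
$$m=1+\left\lceil\frac{\ln(n/\rho)}{\ln(1+\rho)}\right\rceil,\qquad \Delta_j=(1+\rho)^{j-m}\quad(j\in[m]),$$
so that $\Delta_1\le\rho/n$ and $\Delta_m=1$. Take the complete $B$-ary tree with its root at level $1$ and its leaves at level $m$. Each node $v$ at level $j$ receives two objects, all independent:

- a set $R_v\subseteq[n]$ that contains each coordinate independently with probability $\Delta_j$;
- mean-zero, unit-scale Gumbel variables $\gamma_{v,i}(s)$, for $i\in[n]$ and $s\in[k]$.

An assignment of a configuration $x^\ell\in\mathcal X$ to every leaf $\ell$ is *consistent* if, for every node $v$, all leaves below $v$ agree on $R_v$. Define
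$$V(F)=\max_{\text{consistent}}\ \frac1{B^{m-1}}\sum_{\ell}\Big[F(x^\ell)+\sum_{v\in\mathrm{path}(\ell)}\sum_{i\in R_v}\gamma_{v,i}(x_i^\ell)\Big],\qquad \Phi(F)=\mathbb E\,V(F),\tag{1}$$
where $\mathrm{path}(\ell)$ runs from the root to $\ell$ inclusive. Our estimator minimizes the convex function $\Phi(F_\theta)-\langle\theta,\hat\mu\rangle$ over a large box, with $\Phi$ replaced by an average over sampled trees.

### 3.1 The relaxation at two extremes

**One level.** With a single node and $R_v=[n]$, equation (1) is the perturb-and-MAP bound of [11]. It is exact for independent variables but overcounts dependent ones. If $n$ bits are constrained to be equal and $F=0$, it has order $\sqrt n$, whereas $A(F)=\ln2$.

**One coordinate per level.** With $n$ levels, one new coordinate at each level and $B\to\infty$, we recover the exact formula of [11], at exponential cost.

Our choice lies in between. The sets $R_v$ grow slowly, so coordinates fixed at the same node rarely repeat each other's information.

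### 3.2 A sequential predictor

For a partial labeling $z$, let $F|z$ equal $F$ on configurations that extend $z$, and $-\infty$ elsewhere. Let $V_j$ be the value (1) for a subtree rooted at level $j$, averaged over that subtree's leaves. Put $V_{m+1}(F)=\max F$ and $\Phi_j=\mathbb EV_j$. Let $S$ be a uniformly random $r$-subset of the coordinates not labeled by $z$, and define
$$\Psi(j,z,r)=\mathbb E\max_{z'\in[k]^S}\Big[\sum_{i\in S}\gamma_i(z'_i)+\frac1B\sum_{c=1}^BV^{(c)}_{j+1}(F|z,z')\Big],\tag{2}$$
where the $B$ subtrees are independent.

The predictor starts with $z$ empty and does the following for $j=1,\dots,m$.

1. Draw $r\sim\mathrm{Bin}(n-|z|,\Delta_j)$.
2. While $r>0$: receive the next coordinate $i$ and predict with
$$q(s)\propto\exp\Psi(j,z\cup\{i\mapsto s\},r-1).$$
Then add the observed label to $z$ and decrease $r$ by one.

Each value of $\Psi$ is estimated from fresh samples.

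## 4 Theoretical guarantees

### 4.1 Preliminaries

Throughout, $\varepsilon,\delta\in(0,1/2]$. For a sufficiently large absolute constant $C_0$, we take
$$L=\lceil C_0/\varepsilon\rceil,\qquad B=L^2,\qquad \rho=L^{-2}(eL)^{-L^2}.\tag{3}$$
The tree then has at most $(2n)^{c(\varepsilon)}$ nodes, where $c(\varepsilon)=\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$. We call a randomized algorithm *efficient* if its running time is polynomial in this quantity, in $1/\delta$ and in the remaining input sizes. We count arithmetic operations and function evaluations. Rounding the noise to precision $\tau$ changes (1) by at most $mn\tau$.

### 4.2 The relaxation is exact up to a change of temperature

**Theorem 1.** *For every $F:\mathcal X\to\mathbb R$,*
$$A(F)\ \le\ \Phi(F)\ \le\ (1+\varepsilon)\,A\!\left(\frac F{1+\varepsilon}\right).$$
*If $F$ is attractive, an efficient algorithm computes $\Phi(F)$ to within $\delta$, with probability at least $1-\delta$.*

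See Appendix A.3 for the proof. The inequalities hold for every $F$, and attractiveness is needed only for the computation. By the Gibbs variational principle, the two sides differ by at most $\varepsilon$ times the entropy of $\pi_{F/(1+\varepsilon)}$. For $F=0$ the temperature plays no role, which gives the following.

**Corollary 2.** *Let $N$ be the number of downsets of a given partial order on $n$ elements. An efficient algorithm estimates $\ln N$ within a factor $1\pm\varepsilon$, with probability at least $1-\delta$.*

### 4.3 The estimator nearly maximizes the likelihood

The family $\{F_\theta\}$ is closed under scaling, so the change of temperature can be absorbed into the parameter. This gives our main result.

**Theorem 3.** *For any attractive features and any data $y^1,\dots,y^T$ that are not all equal, an efficient algorithm returns $\hat\theta\in[0,\infty)^d$ such that, with probability at least $1-\delta$,*
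$$\mathcal L(\hat\theta)\le(1+\varepsilon)\inf_{\theta\in[0,\infty)^d}\mathcal L(\theta).$$

The proof is in Appendix A.4. The infimum carries no norm constraint and need not be attained.

### 4.4 The predictor nearly matches the Bayes predictor

Suppose the coordinates of an unknown $y\in\mathcal X$ are revealed one at a time. The log loss is the sum over the rounds of $\ln(1/q(y_i))$. The Bayes predictor with prior $\pi_F$ has log loss exactly $\ln(1/\pi_F(y))$.

**Theorem 4.** *Let $F$ be attractive. There are efficient predictors whose log loss, for every $y\in\mathcal X$, is at most*
$$(1+\varepsilon)\ln\frac1{\pi_F(y)}+\delta$$

*(a) in expectation, if the order is uniformly random and not announced in advance;*

*(b) with probability at least $1-\delta$, if the learner chooses the order.*

The proof is in Appendix A.5. Guessing the most probable label errs only when $q(y_i)\le1/2$. So in these two settings the mistake bound $\log_2(1/\pi_F(y))$ of the weighted halving algorithm is also attained, up to the factor $1+\varepsilon$ and an additive $O(\delta)$.

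**Corollary 5.** *Consider a nonempty partial order of width $w$ with $N$ downsets. An efficient algorithm identifies an unknown downset from membership queries. It is always correct, and with probability at least $1-\delta$ it asks at most*
$$(1+\varepsilon)\log_2N+2w\ \le\ (3+\varepsilon)\log_2N$$
*queries.*

Both corollaries are proved in Appendix A.6. In the worst case $\log_2N$ queries are necessary. Linial and Saks [18, 19] showed that about $3.73\log_2N$ suffice, by a method that requires counting downsets. Faigle et al. [8] obtained efficient algorithms for special classes of orders.

## 5 Discussion

Whatever the complexity of #BIS turns out to be, attractive models can be fitted, and used for random-order prediction, at a relative cost of $\varepsilon$ in log loss.

**Open problems.** Can the running time be reduced to $f(\varepsilon)\,n^{O(1)}$? A running time polynomial in $1/\varepsilon$ in Corollary 2 would give a fully polynomial approximation scheme for #BIS [6]. We also do not know whether Theorem 4 extends to adversarial orders.

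**Limitations.** The exponent $c(\varepsilon)$ is very large, so the results concern complexity and do not give a practical method. Theorem 3 controls the likelihood, not the distance to an optimal parameter.

## Appendix A: Proofs

### A.1 Notation

Entropy $H$, mutual information $I(\cdot\,;\cdot)$ and $\mathrm{KL}$ use natural logarithms. Norms are Euclidean unless stated otherwise, and $C$ denotes absolute constants. The matrix $e(x)\in\{0,1\}^{n\times k}$ has entries $\mathbf 1\{x_i=s\}$. We write $P_\Delta$ for the law of a node's data $(R,\gamma)$ when the inclusion probability is $\Delta$.

### A.2 Preliminaries

We use four standard facts.

**(F1) Gumbel variables.** For independent mean-zero Gumbel variables $\gamma_s$, the variable $\max_s(b_s+\gamma_s)-\ln\sum_se^{b_s}$ is again mean-zero Gumbel. Also, $\mathbb P(\gamma_1-\gamma_2>t)\le e^{-t}$ for all $t$, and $\ln\mathbb Ee^{t\gamma_1}\le2t^2$ for $|t|\le1/2$.

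**(F2) Donsker–Varadhan inequality.** Let $f\ge0$, with $f(W,Y)>0$ almost surely, and let $W'\sim P$ be independent of $Y$. Then
$$\mathbb E\ln f(W,Y)\le\mathbb E\,\mathrm{KL}(P_{W|Y}\|P)+\mathbb E\ln\mathbb E_{W'}f(W',Y).$$
Moreover, $\mathbb E\,\mathrm{KL}(P_{W|Y}\|P)=I(W;Y)+\mathrm{KL}(P_W\|P)$.

**(F3) Additivity.** If $W_1,\dots,W_r$ are independent, then $\sum_cI(W_c;Y)\le I(W_1,\dots,W_r;Y)$. If they are conditionally independent given $Y$, the reverse inequality holds.

**(F4) Gibbs variational principle.** For every random $X\in\mathcal X$ and $\tau>0$, we have $\mathbb EF(X)+\tau H(X)\le\tau A(F/\tau)$.

The next three lemmas are proved in Appendix A.7.

**Lemma 6.** *Consider one sample of $V_j(F|z)$, or of the maximum in (2). It is $-\infty$ exactly when no point of $\mathcal X$ extends $z$. Otherwise, its difference from $\max(F|z)$ has subexponential norm $O(mnk)$. For attractive $F$, it can be computed in time polynomial in $n$, $k$ and the size of the tree.*

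**Lemma 7.** *We have $\Psi(j,z,0)=\Phi_{j+1}(F|z)$, and $\Phi_j(F|z)=\mathbb E_r\Psi(j,z,r)$ for $r\sim\mathrm{Bin}(n-|z|,\Delta_j)$. If $r\ge1$ and $i$ is a uniformly random unlabeled coordinate, then*
$$\Psi(j,z,r)\ge\mathbb E_i\ln\sum_s\exp\Psi(j,z\cup\{i\mapsto s\},r-1).\tag{4}$$

**Lemma 8 (One level).** *Let $L\ge4$ be an integer. Let $(X,R,\gamma)$, with $X\in[k]^n$, have any joint law for which $\kappa=\mathrm{KL}(P_{R,\gamma}\|P_\Delta)$ is finite. Let $p_i$ be the law of $X_i$, and let $q_i$ be its conditional law given $(R,X_R)$. Put*
$$\mathcal I=I(X;R,X_R),\qquad \sigma=\Delta\,\mathbb E\sum_{i=1}^n\|q_i-p_i\|^2 .$$
*Then*
$$\Delta\,\mathbb E\sum_{i=1}^n(1-\|q_i\|^2)\le2\mathcal I+\kappa,\tag{5}$$
$$\mathbb E\sum_{i\in R}\big[\gamma_i(X_i)-\langle\gamma_i,p_i\rangle\big]\le\Big(1+\frac CL\Big)\mathcal I+CL\kappa+CL(eL)^{L^2}\sigma.\tag{6}$$

### A.3 Proof of Theorem 1

The computational claim follows from Lemma 6 and Chebyshev's inequality.

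For the lower bound, note that $\Phi_{m+1}(F|z)=A(F|z)$ when $z$ labels every coordinate, as it does after level $m$. Backward induction with Lemma 7 gives $\Phi_j(F|z)\ge A(F|z)$ for all $j\le m$ and all $z$.

For the upper bound, fix a measurable maximizer in (1). Draw a uniformly random root-to-leaf path $v_1,\dots,v_m$, independently of the tree's data. Let $X$ be the configuration at its leaf. Write $H=H(X)$, the entropy over both the data and the path.

Let $g_v$ be the matrix $\gamma_v$ with the rows outside $R_v$ set to zero. Abbreviate the objects at $v_j$ by $R_j,\gamma_j,g_j$. Then
$$\Phi(F)=\mathbb EF(X)+\sum_{j}\mathbb E\langle g_j,e(X)\rangle.$$
By (F4), it suffices to show that the last sum is at most $(1+\varepsilon)H$.

Define the history $Y_j=(R_1,X_{R_1},\dots,R_j,X_{R_j})$, with $Y_0$ empty. By consistency, $Y_j$ does not depend on how the path continues below $v_j$. Put
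$$p^j=\mathbb E[e(X)\mid Y_j],\quad u^j=p^j-p^{j-1},\quad \sigma_j=\Delta_j\mathbb E\|u^j\|^2,\quad \mathcal I_j=I(X;R_j,X_{R_j}\mid Y_{j-1}).$$
Since $R_m=[n]$, the chain rule gives $\sum_j\mathcal I_j=H$.

**Step 1: The history carries little information about the next subtree.** Let $\mathcal T_j$ be the data in the subtree rooted at $v_j$, and let $\mathcal T_j^-$ be the data strictly below $v_j$. Set
$$K_j=I(\mathcal T_j;Y_{j-1}),\qquad \Gamma_j=I(\mathcal T_j^-;Y_j).$$
These are finite because the histories take finitely many values. As $\mathcal T_j^-$ and $R_j$ are independent,
$$\Gamma_j\le I(\mathcal T_j^-;Y_{j-1}\mid R_j)+H(X_{R_j}\mid R_j,Y_{j-1})\le K_j+\mathcal I_j .$$
The data $\mathcal T_j^-$ consist of $B$ independent subtrees, and $\mathcal T_{j+1}$ is one of them, chosen uniformly and independently of $(\mathcal T_j^-,Y_j)$. Hence (F3) gives $K_{j+1}\le\Gamma_j/B$. Since $K_1=0$, summing over $j$ yields
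$$\sum_jK_j\le\frac H{B-1},\qquad\sum_j\Gamma_j\le2H.\tag{7}$$

**Step 2: The marginals move slowly.** Apply Lemma 8 to $(X,R_j,\gamma_j)$ conditionally on $Y_{j-1}$. The averages of $\mathcal I$ and $\sigma$ are $\mathcal I_j$ and $\sigma_j$. The average of $\kappa$ is $I(R_j,\gamma_j;Y_{j-1})\le K_j$.

Let $D_j=n-\mathbb E\|p^j\|^2$. Inequality (5) gives $\Delta_jD_j\le2\mathcal I_j+K_j$. Since $(p^j)$ is a martingale, $\sigma_j=\Delta_j(D_{j-1}-D_j)$. Also, $D_m=0$ and $D_0\le\sum_iH(X_i)\le nH$. Summation by parts gives
$$\sum_j\sigma_j=\Delta_1D_0+\rho\sum_{j<m}\Delta_jD_j\le4\rho H.\tag{8}$$

**Step 3: Splitting the gain.** The matrices $e(X)$ and $p^j$ agree on the rows in $R_j$. Moreover, $p^j=p^0+u^1+\dots+u^j$ and $\mathbb E\langle g_j,p^0\rangle=0$. Therefore
$$\sum_j\mathbb E\langle g_j,e(X)\rangle=\sum_j\mathbb E\langle g_j,u^j\rangle+\sum_j\mathbb E\Big\langle\sum_{l>j}g_l,\,u^j\Big\rangle.\tag{9}$$
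By (6), (7), (8) and the choice (3), the first sum on the right is at most
$$\Big(1+\frac CL\Big)H+\frac{CL}{B-1}H+4CL(eL)^{L^2}\rho H=\big(1+O(1/L)\big)H.$$

**Step 4: The gain from looking ahead is small.** Averaging over the path below $v_j$ replaces $\sum_{l>j}g_l$ in (9) by
$$\zeta_j=\sum_{h=1}^{m-j}B^{-h}\sum_{v\text{ at distance }h\text{ below }v_j}g_v .$$
Fix a matrix $u$ whose rows are differences of probability vectors, and let $t=B^{1-h}/2\le 1/2$. The entries of $u$ lie in $[-1,1]$, and $\|u_i\|^2\le2$. By (F1), and because $e^x-1\le2x$ on $[0,1]$,
$$\mathbb Ee^{t\langle\gamma_{v,i},u_i\rangle}-1\le4t^2\|u_i\|^2 .$$
Using independence and $\Delta_{j+h}\le2^h\Delta_j$, we obtain
$$\ln\mathbb Ee^{(B/2)\langle\zeta_j,u\rangle}\le\sum_{h\ge1}B^h\,2^h\Delta_j\,B^{2-2h}\|u\|^2\le4B\Delta_j\|u\|^2 .$$
Now (F2), applied to $(\mathcal T_j^-,Y_j)$, gives $\mathbb E\langle\zeta_j,u^j\rangle\le2\Gamma_j/B+8\sigma_j$. So the second sum in (9) is at most $(4/B+32\rho)H$.

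The total gain is thus at most $(1+O(1/L))H$. This is at most $(1+\varepsilon)H$ when $C_0$ is large enough. ∎

### A.4 Proof of Theorem 3

Let $\mathcal L^*=\inf\mathcal L$ and $\tau=\varepsilon/T$. Cross-entropy is at least the entropy of the empirical distribution, whose largest mass is at most $1-1/T$. Hence $\mathcal L^*\ge1/T$, and so $\tau\le\varepsilon\mathcal L^*$.

**Step 1: A bounded box suffices.** We have $\mathcal L(\theta)=\ln\sum_{x\in\mathcal X}\exp\langle\theta,\phi(x)-\hat\mu\rangle$. Take any $\theta\ge0$ with $\mathcal L(\theta)\le\mathcal L(0)\le n\ln k$. Put $M=n\ln k+\ln(1/\tau)$ and
$$b_x=\max\{\langle\theta,\phi(x)-\hat\mu\rangle,-M\}\in[-M,M].$$
The polyhedron
$$\{\theta'\ge0:\ \langle\theta',T(\phi(x)-\hat\mu)\rangle\le Tb_x\ \text{ for all }x\in\mathcal X\}$$
contains $\theta$ and contains no line, so it has a vertex $\theta'$. Its constraint matrix has integer entries of magnitude at most $2T$. By Cramer's rule, $\theta'\in[0,K]^d$ for $K=d!\,(2T)^dM$. Also $e^{\mathcal L(\theta')}\le e^{\mathcal L(\theta)}+\tau$, so $\mathcal L(\theta')\le\mathcal L(\theta)+\tau$. Hence a minimizer $\theta^\circ$ of $\mathcal L$ on $[0,K]^d$ has $\mathcal L(\theta^\circ)\le\mathcal L^*+\tau$.

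**Step 2: Minimizing the relaxation.** Let $\hat\Phi(\theta)$ be the average of $V(F_\theta)$ over independent trees. Each term is a maximum of affine functions of $\theta$ with slopes in $[-1,1]^d$. It is therefore convex and 1-Lipschitz in $\ell_1$, and a maximizing assignment supplies a subgradient.

The box $[0,2K]^d$ has an $\ell_1$-net of radius $\tau$ whose log-cardinality is polynomial in the input size. By Lemma 6, Bernstein's inequality and a union bound, polynomially many trees ensure that $|\hat\Phi(\theta)-\Phi(F_\theta)|\le3\tau$ on the whole box, with probability at least $1-\delta$. The ellipsoid method then finds a $\tau$-approximate minimizer $\hat\theta$ of $\hat\Phi(\theta)-\langle\theta,\hat\mu\rangle$ on the box. It uses a number of evaluations polynomial in $d$ and $\ln(K/\tau)$.

**Step 3: Comparing likelihoods.** Using both sides of Theorem 1,
$$\begin{aligned}\mathcal L(\hat\theta)&\le\Phi(F_{\hat\theta})-\langle\hat\theta,\hat\mu\rangle\\&\le\Phi(F_{(1+\varepsilon)\theta^\circ})-(1+\varepsilon)\langle\theta^\circ,\hat\mu\rangle+7\tau\\&\le(1+\varepsilon)\mathcal L(\theta^\circ)+7\tau\ \le\ (1+10\varepsilon)\mathcal L^*.\end{aligned}$$
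Replacing $\varepsilon$ by $\varepsilon/10$ finishes the proof. ∎

### A.5 Proof of Theorem 4

Run the predictor of Section 3.2 on $F'=(1+\varepsilon)F$. Suppose first that the values of $\Psi$ are exact. The loss in a round is then
$$\ln\sum_s\exp\Psi(j,z\cup\{i\mapsto s\},r-1)\;-\;\Psi(j,z\cup\{i\mapsto y_i\},r-1).$$

**Part (a).** By (4), the conditional expectation of this loss is at most the expected decrease of $\Psi$. By Lemma 7, starting a new level leaves $\Psi$ unchanged in expectation. The potential starts at $\Phi(F')$ in expectation and ends at $F'(y)$. So the expected total loss is at most
$$\Phi(F')-F'(y)\le(1+\varepsilon)\big(A(F)-F(y)\big).$$

**Part (b).** At the start of a level, choose the $r$ in the support of the binomial that minimizes $\Psi(j,z,r)$. In each round, choose the $i$ that minimizes the log-sum in (4). A minimum is at most an average, so the same telescoping bound holds deterministically.

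**Estimation errors.** At most $m(n+1)+n^2k$ values of $\Psi$ are estimated, and infinite values are detected exactly. The log-sum-exp function is 1-Lipschitz in $\ell_\infty$. Hence the bounds above increase by at most four times the sum of the absolute errors. By Lemma 6, polynomially many samples make the expectation of this increase at most $\delta^2$. This proves (a), and Markov's inequality proves (b). ∎

### A.6 Proofs of the corollaries

Partition the order into $w$ chains. This is possible by Dilworth's theorem, and takes polynomial time by bipartite matching. Encode a downset by the number of its elements in each chain. The valid encodings form a domain $\mathcal X$ as in Section 2, with $|\mathcal X|=N$. We have $N\ge2^w\ge2$, since the subsets of an antichain generate distinct downsets. Take $F=0$. Corollary 2 now follows from Theorem 1 with smaller values of $\varepsilon$ and $\delta$.

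For Corollary 5 we use Fredman's method [9] of successive weighted binary searches. Given a distribution $q$ on an ordered set, the Gilbert–Moore construction [29] efficiently gives a search that finds any $s$ in its support with at most $\log_2(1/q(s))+2$ threshold comparisons. On a chain, a threshold comparison is a membership query.

Search the chains in the order, and with the distributions, given by Theorem 4(b). Every feasible value has positive probability, so the answer is always correct. The number of queries is at most $2w$ plus the log loss divided by $\ln2$. Reducing $\varepsilon$ and $\delta$ absorbs the additive term. ∎

### A.7 Proofs of the auxiliary results

#### A.7.1 Proof of Lemma 6

The maximum in (2) is a tree value whose root set is $S$, so it suffices to treat tree values. Giving every leaf the same configuration is consistent. This proves the first claim. It also shows that the value differs from $\max(F|z)$ by at most the sum, over the levels, of the average of $\sum_{i,s}|\gamma_{v,i}(s)|$ over the nodes of that level. The triangle inequality gives the norm bound.

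Encode an assignment by the set $\{(\ell,i,s):x_i^\ell\ge s\}$. The domain, the labels $z$ and consistency become explicit implications between elements, together with forced and forbidden elements. The feasible sets are therefore closed under union and intersection. On this family the noise terms are modular and the terms $F(x^\ell)$ are supermodular. A submodular function on such an explicitly given family can be minimized in strongly polynomial time [24]. ∎

#### A.7.2 Proof of Lemma 7

Once the labels on the root set are fixed, the $B$ subtrees are optimized separately. Thus
$$V_j(F|z)=\max_{z'\in[k]^R}\Big[\sum_{i\in R}\gamma_i(z'_i)+\frac1B\sum_cV^{(c)}_{j+1}(F|z,z')\Big].$$
The coordinates of $R$ that $z$ already labels contribute a mean-zero term that does not affect the maximizer. The other coordinates form a uniformly random subset of binomial size. This gives the formula for $\Phi_j$. The formula for $\Psi(j,z,0)$ is immediate from (2).

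For (4), generate $S$ by drawing $i$ first. Condition on $i$ and $\gamma_i$, and move the maximum over $z'_i$ outside the remaining expectation. This gives the lower bound
$$\mathbb E\max_s\big[\gamma_i(s)+\Psi(j,z\cup\{i\mapsto s\},r-1)\big],$$
which equals the right side of (4) by (F1). ∎

#### A.7.3 Proof of Lemma 8

Put $a=1/L$, $\eta=(eL)^{-L}$, $Y=(R,X_R)$ and $D=\sum_i(1-\|p_i\|^2)$. Call a label $s$ *rare* at $i$ if $p_i(s)<\eta$, and *common* otherwise. Define
$$J=\{i\in R:X_i\text{ is rare}\},\quad U=(J,X_J),\quad \nu=\mathbb E|J|,\quad Q=\mathbb E\sum_{i\in R\setminus J}\ln\frac1{p_i(X_i)}.$$
Steps 1–3 show that $Q+H(U\mid R)$ is essentially at most $\mathcal I$. Steps 4–5 show that the left side of (6) is essentially at most $Q+H(U\mid R)$.

**Step 1: An inequality for replicas.** Let $r\ge2$, and let $X^1,\dots,X^r$ be conditionally independent copies of $X$ given $Y$. They all agree with $X$ on $R$. Let $J'\subseteq R$ be a function of $Y$. Let $\omega_i(s)\in[0,\Omega]$ be fixed weights with $\omega_i(X_i)>0$ for $i\in R\setminus J'$. We claim that
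$$\begin{aligned}I(R;J',X^1,\dots,X^r)+\kappa\ \ge\ &\Big(\ln\frac1\Delta-1\Big)\mathbb E|J'|+\mathbb E\sum_{i\in R\setminus J'}\ln\omega_i(X_i)\\&+\Delta\sum_i\Big(1-\sum_s\omega_i(s)p_i(s)^r\Big)-\binom r2\Omega\sigma.\end{aligned}\tag{10}$$
To see this, let $w_i=\sum_s\omega_i(s)\mathbf 1\{X_i^1=\dots=X_i^r=s\}$. Apply (F2) to $R$, given $(J',X^1,\dots,X^r)$, with
$$f=\mathbf 1\{J'\subseteq R\}\,\Delta^{-|J'|}\prod_{i\in R\setminus J'}w_i .$$
The divergence term is at most the left side of (10). When $R$ is redrawn from $P_\Delta$, the mean of $f$ is
$$\prod_{i\notin J'}(1-\Delta+\Delta w_i)\le\exp\Big(\Delta\sum_{i=1}^n(w_i-1)+|J'|\Big).$$
Finally, $\mathbb Ew_i=\sum_s\omega_i(s)\mathbb Eq_i(s)^r$. Since $\mathbb Eq_i=p_i$, Taylor's theorem gives
$$\mathbb Eq_i(s)^r\le p_i(s)^r+\binom r2\mathbb E\big(q_i(s)-p_i(s)\big)^2 .$$
This proves (10).

**Step 2: Two replicas.** Take $r=2$ and $J'=\emptyset$. By (F3), $I(R;X^1,X^2)\le I(Y;X^1,X^2)\le2\mathcal I$. With $\omega\equiv1$, inequality (10) becomes
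$$\Delta D-\sigma\le2\mathcal I+\kappa.\tag{11}$$
This is (5), because $\mathbb E\|q_i\|^2=\|p_i\|^2+\mathbb E\|q_i-p_i\|^2$.

Next take $\omega=1$ on common labels and $\omega=1/\eta$ on rare ones. Then $\sum_s\omega_i(s)p_i(s)^2\le1$, so $\nu\ln(1/\eta)\le2\mathcal I+\kappa+\sigma/\eta$. Equivalently,
$$\nu\ln(eL)\le a\,(2\mathcal I+\kappa+\sigma/\eta).\tag{12}$$

**Step 3: $L$ replicas.** Take $r=L$ and $J'=J$. Let $\omega_i(s)=p_i(s)^{-(L-1)}$ on common labels and $\omega_i(s)=0$ on rare ones. Then (10) gives
$$I(R;U,X^1,\dots,X^L)\ge\nu\ln\frac1\Delta-\nu+(L-1)Q-L^2\eta^{-L}\sigma-\kappa.\tag{13}$$
On the other hand, $U$ is a function of $Y$, so $I(Y;X\mid U)=\mathcal I-H(U)+H(J\mid X)$. Applying (F3) conditionally on $U$, we get
$$\begin{aligned}I(R;U,X^1,\dots,X^L)&\le H(U)+L\,I(Y;X\mid U)\\&=L\mathcal I+L\,H(J\mid X)-(L-1)H(U).\end{aligned}\tag{14}$$

We bound the two entropies in (14). First, (F2) with $f=\mathbf 1\{J\subseteq R\}\Delta^{-|J|}$ gives $I(R;U)\ge\nu\ln(1/\Delta)-\kappa$. Hence
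$$H(U)\ge H(U\mid R)+\nu\ln(1/\Delta)-\kappa.$$
Second, $J$ is a subset of the set $S(X)$ of all coordinates at which $X$ is rare. We have $\sum_{S\subseteq S(X)}(a\Delta)^{|S|}\le e^{a\Delta|S(X)|}$, and $\mathbb E|S(X)|\le2D$ because $\eta\le1/2$. Since entropy is at most cross-entropy,
$$H(J\mid X)\le\nu\ln\frac1{a\Delta}+2a\Delta D.$$

Substitute both bounds into (14) and compare with (13). The terms in $\ln(1/\Delta)$ cancel. After division by $L$, we obtain
$$(1-a)\big(Q+H(U\mid R)\big)\le\mathcal I+\kappa+\nu\ln(eL)+2a\Delta D+L\eta^{-L}\sigma.\tag{15}$$

**Step 4: Bounding the gain.** Let $G_i=\max_s(\gamma_i(s)+\ln p_i(s))$ and $\xi_i=G_i-\langle\gamma_i,p_i\rangle$. For $i\in R\setminus J$, we use $\gamma_i(X_i)\le G_i+\ln(1/p_i(X_i))$. Thus the left side of (6) is at most
$$Q+\mathbb E\sum_{i\in J}\big(\gamma_i(X_i)-G_i\big)+\mathbb E\sum_{i\in R}\xi_i.\tag{16}$$
We bound both expectations by (F2). All exponential moments below are taken under $P_\Delta$.

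*Rare labels.* If $s$ is rare, then by (F1) we have $G_i\ge G'-\ln2$ for a mean-zero Gumbel variable $G'$ independent of $\gamma_i(s)$. Hence $\mathbb Ee^{(1-a)(\gamma_i(s)-G_i)}\le2/a$. The average divergence of the law of $\gamma$ given $(R,U)$ from its law under $P_\Delta$ is at most $\kappa+I(\gamma;U\mid R)\le\kappa+H(U\mid R)$. Therefore
$$(1-a)\,\mathbb E\sum_{i\in J}\big(\gamma_i(X_i)-G_i\big)\le H(U\mid R)+\kappa+\nu\ln(eL).\tag{17}$$

*The centered terms.* We claim that
$$\ln\mathbb Ee^{a\xi_i}\le16a^2(1-\|p_i\|^2).$$
Let $s^*$ be a mode of $p_i$, and put $b=1-p_i(s^*)\le1-\|p_i\|^2$.

If $b>1/2$, then (F1) and the Cauchy–Schwarz inequality give $\ln\mathbb Ee^{a\xi_i}\le8a^2\le16a^2b$.

If $b\le1/2$, let $\chi=G_i-\gamma_i(s^*)-\ln p_i(s^*)\ge0$. By (F1), $\mathbb P(\chi>t)\le2be^{-t}$ for $t\ge0$, and
$$\xi_i=(\chi-\mathbb E\chi)+\big(\gamma_i(s^*)-\langle\gamma_i,p_i\rangle\big).$$
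At the argument $2a\le1/2$, the log-moment generating function of the first summand is at most
$$\mathbb E\big[e^{2a\chi}-1-2a\chi\big]\le\frac{2b(2a)^2}{1-2a}\le16a^2b .$$
By (F1), that of the second summand is at most $2(2a)^2\cdot2b^2\le16a^2b$. The Cauchy–Schwarz inequality proves the claim.

Since $16a^2\le1$, the claim implies $\mathbb Ee^{a\xi_i}-1\le32a^2(1-\|p_i\|^2)$. Now (F2), applied to $(R,\gamma)$, gives
$$\mathbb E\sum_{i\in R}\xi_i\le L\kappa+32a\Delta D.\tag{18}$$

**Step 5: Combining the bounds.** By (15)–(18), the left side of (6) is at most
$$(1-a)^{-2}\mathcal I+C\big(L\kappa+\nu\ln(eL)+a\Delta D+L\eta^{-L}\sigma\big).$$
By (11) and (12), $\nu\ln(eL)+a\Delta D\le2a(2\mathcal I+\kappa+\sigma/\eta)$. Since $a=1/L$ and $\eta^{-L}=(eL)^{L^2}$, inequality (6) follows. ∎
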